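# Approximation Schemes for the Reverse Total Weighted Distance Problem on Minor-Closed Classes of Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the reverse total weighted distance problem, the edges of an undirected network are shortened at linear cost, within a budget, so as to minimize a weighted sum of the distances between all pairs of vertices. Assuming $P\neq NP$, we determine the minor-closed graph classes on which this problem has a polynomial-time approximation scheme (PTAS). If edges may be shortened by arbitrary factors, these are exactly the classes of bounded treewidth. On every other minor-closed class, approximation within $n^{1-\delta}$ is NP-hard for each $\delta>0$. If no edge can be shortened by more than a fixed factor $\rho>1$, then every minor-closed class except the class of all graphs has a PTAS. This includes planar networks. Both schemes are deterministic and never exceed the budget. They cannot be made fully polynomial, as the problem is strongly NP-hard on series-parallel networks with unit weights and unit costs.

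*2020 Mathematics Subject Classification.* 90B10; 90C27; 68W25; 05C83.

*Keywords.* Reverse optimization - Approximation scheme - Treewidth - Planar graph - Graph minor.

## 1. Introduction

A reverse optimization problem asks how a limited budget should be spent on an existing system. On a network, the budget typically buys shorter edges. The difficulty is that shortest paths move as the lengths change, so the value of one improvement depends on all the others. We first review what is known for objectives that add up distances.

Berman et al. [4] introduced the problem of reducing the total distance to one facility. Burkard et al. [6] showed that this reverse 1-median problem is NP-hard and solved it on a cycle, and in [7] they treated two facilities on a tree. Nguyen and Hung [20] then let every vertex be both a server and a client, which gives the reverse total weighted distance problem (RTWD). They proved NP-hardness, solved the problem on trees in linear time, and proposed a greedy procedure for cycles. Their work leaves open on which networks the problem can be solved, or nearly solved, efficiently.

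In the related problem of buying edges within a budget to minimize the sum of all distances, Johnson et al. [16] proved NP-hardness, and Wong [23] excluded the ratio $n^{1-\delta}$ on general graphs. Wu et al. [24] gave a PTAS for the case in which any spanning tree may be chosen. Marathe et al. [19] approximated bicriteria problems, such as cost against diameter, on graphs of bounded treewidth. For planar design problems with nearly exact length constraints, the recent cost ratios of Hershkowitz et al. [14] are polylogarithmic. Le [18] embedded minor-free graphs into graphs of treewidth $O(\log n/\varepsilon)$. This gives approximation schemes for many problems whose dynamic programs store a constant number of bits per bag vertex, but a sufficiently precise distance needs more bits. We know of no earlier approximation scheme for (RTWD).

This paper classifies the minor-closed classes on which (RTWD) has a PTAS, assuming $P\ne NP$. The answer depends on the *speed-up*, the largest factor by which an edge may be shortened.

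| Minor-closed class | Arbitrary speed-up | Speed-up at most a fixed $\rho>1$ |
|---|---|---|
| Bounded treewidth | PTAS | PTAS |
| Unbounded treewidth, not all graphs | no ratio $n^{1-\delta}$ | PTAS |
| All graphs | no ratio $n^{1-\delta}$ | no PTAS |

The form of the objective in [20] is essential. With an arbitrary demand matrix, there is no PTAS even on series-parallel networks with bounded speed-up.

Both schemes route the traffic through a constant number of hubs, in the spirit of [24]. The scheme for minor-free networks has two further ingredients. The first untangles the shortest path trees of the hubs, which share improved edges, so that each route consists of $O(\log n)$ pieces and no edge is paid for twice. The second is a metric strengthening of the low-treewidth deletion theorem of DeVos et al. [9] and Demaine et al. [8]. It lets us encode all distance labels of a bag with $O(\log n)$ bits. The idea of encoding distances at nearby points by their differences is due to Arora et al. [2], and our shifting arguments follow Baker [3].

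Sect. 2 states the problem and proves the hardness results. Sect. 3 treats bounded treewidth. Sect. 4 proves the decomposition theorem, and Sect. 5 applies it to minor-free networks.

## 2. Problem Statement and Complexity Results

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices, possibly with parallel edges. The vertices have weights $w(v)\ge0$, not all zero. An edge $e$ has a length $\ell(e)>0$, a lower bound $\underline\ell(e)\in[0,\ell(e)]$, and a unit cost $c(e)\ge0$. All data are rational.

A *reduction* is a vector $x$ with $0\le x\le\ell-\underline\ell$. Its cost is $c(x):=\sum_e c(e)x(e)$. We write $d_x$ for the distance under the lengths $\ell-x$, and $d:=d_0$. The network has *speed-up at most* $\rho$ if $\ell\le\rho\,\underline\ell$.

**Definition 2.1** ([20]). *Given a budget $B$, problem (RTWD) is to minimize $F(x):=\sum_{u,v\in V}w(u)d_x(u,v)$ over all reductions with $c(x)\le B$.*

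For probability vectors $\alpha,\beta$ on $V$, put
$$\Phi(x):=\sum_{u,v\in V}\alpha(u)\beta(v)d_x(u,v),\qquad \gamma:=\alpha+\beta .$$
Up to a positive factor, $F$ is the case in which $\alpha$ is proportional to $w$ and $\beta\equiv1/n$. We call $\alpha(u)\beta(v)$ the *mass* of the pair $(u,v)$.

If $m$ minimizes $\sum_v\beta(v)d_x(m,v)$, then this sum is at most $\Phi(x)$. The triangle inequality gives $\sum_u\alpha(u)d_x(u,m)\le2\Phi(x)$, and so
$$\sum_v\gamma(v)d_x(m,v)\le3\Phi(x).\tag{1}$$

**Lemma 2.2.** *Suppose that every reducible edge has unit cost and can be reduced by at most $1$, with this amount allowed, and that $B$ is an integer not exceeding the number of such edges. From any feasible $x$ one can compute a $0/1$ reduction with exactly $B$ ones that is no worse. This holds for every nonnegative demand matrix.*

*Proof.* Fix shortest paths under $x$. Their total weighted length is a nonincreasing affine function of the reduction. It bounds the objective from above and equals it at $x$. It is minimized by reducing the $B$ most heavily used reducible edges. □

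For the rest of this section, fix $\rho>1$ and an integer $\lambda\ge\max\{2,\rho/(\rho-1)\}$. Shortening an edge of length at least $\lambda$ by one unit respects the speed-up bound.

**Theorem 2.3.** *(RTWD) is strongly NP-hard on series-parallel networks with unit weights, unit costs and speed-up at most $\rho$. It has no fully polynomial approximation scheme there unless $P=NP$.*

*Proof.* Maximum cut is NP-hard on cubic graphs [25]. Let $\Gamma$ consist of two disjoint copies of a cubic graph, and let it have vertices $1,\dots,N$ and edges $f_1,\dots,f_M$. The largest cut of $\Gamma$ with $N/2$ vertices on each side is twice the maximum cut of one copy.

Give $f_k$ the two *heights* $k$ and $2M+1-k$. Join two terminals $a,b$ by internally disjoint paths $P_1,\dots,P_N$, each a copy of the interval $[-10\lambda M,10\lambda M]$ with $a$ on the left. The inner vertices of $P_i$ are the twelve points $\pm\lambda q$, where $q$ runs through the heights of the three edges at $i$. Only the middle edge of $P_i$ is reducible, by $x_i\in[0,1]$. Set $B:=N/2$.

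Consider a left vertex of height $q$ on $P_i$ and a right vertex of height $q'$ on $P_j$, where $i\ne j$. Their distance is
$$20\lambda M+\min\{\lambda(q-q')-x_i,\ \lambda(q'-q)-x_j\}.$$
It decreases by $x_i$ if $q<q'$, by $x_j$ if $q>q'$, and by $\max\{x_i,x_j\}$ if $q=q'$. The last case occurs for four pairs per edge $ij$ of $\Gamma$.

Distances between vertices on the same side do not change. The 48 pairs on $P_i$ other than $\{a,b\}$ that are separated by its middle edge gain $x_i$. The pair $\{a,b\}$ gains $\max_i x_i$. Hence
$$\tfrac12\big(F(0)-F(x)\big)=\sum_iA_ix_i+4\sum_{ij\in E(\Gamma)}\max\{x_i,x_j\}+\max_ix_i .$$
Each height occurs on two paths, so $A_i=48+2\big(\sum_q2(2M-q)-15\big)$, the sum being over the six heights on $P_i$. These heights add up to $3(2M+1)$. Thus $A_i$ does not depend on $i$.

A set $S$ of $N/2$ vertices meets $(3|S|+\mathrm{cut}(S))/2$ edges of $\Gamma$. At its indicator vector, the displayed expression is therefore a constant plus $2\,\mathrm{cut}(S)$. All numbers are polynomially bounded integers, and both claims follow from Lemma 2.2. □

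The next proof adapts Wong's amplification of the Steiner tree problem [23] to continuous reductions.

**Theorem 2.4.** *For every $\delta>0$, it is NP-hard to approximate (RTWD) within $n^{1-\delta}$ on planar networks with arbitrary speed-up.*

*Proof.* It is NP-complete to decide whether given terminals of a connected planar graph with $N$ vertices can be connected by at most $K<N$ edges [13]. Give all edges $\ell=c=1$ and $\underline\ell=0$, and set $B:=K$. Attach $M:=N^q$ pendant vertices to each terminal by irreducible edges of length $1/M$. One terminal $s$ has weight 1, and all other weights are 0.

If the answer is 'yes', reducing a Steiner tree to length zero gives $F\le2N^2$. Conversely, suppose that a feasible $x$ puts all terminals at distance less than $1/N$ from $s$. Then the edges with $x(e)>1-1/N$ connect the terminals, and there are fewer than $K+1$ of them. So if the answer is 'no', every feasible $x$ has $F(x)\ge M/N$. As $n\le2N^{q+1}$, the gap $N^{q-3}/2$ exceeds $n^{1-\delta}$ for a large constant $q$. □

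**Theorem 2.5.** *Unless $P=NP$, neither of the following problems has a PTAS, even with speed-up at most $\rho$:*

*(a) (RTWD) on general networks;*

*(b) its variant with an arbitrary nonnegative demand matrix on series-parallel networks.*

*Proof.* Vertex cover has no PTAS on cubic graphs unless $P=NP$ [1]. Let $\Gamma$ be cubic with $N$ vertices and $M$ edges. By trying all values, we may take $B$ to be its vertex cover number, so that $M\le3B$. All unit costs are 1.

For (a) we use the network of [20]. A vertex $s$ carries all the weight. It is joined to each vertex $i$ of $\Gamma$ by an edge of length $\lambda$, reducible by $x_i\le1$. For each edge $ij$ of $\Gamma$, a new vertex is joined to $i$ and $j$ by irreducible unit edges. Its distance from $s$ is $\lambda+1-\max\{x_i,x_j\}$.

For (b) we take paths $a\,u_i\,v_i\,b$ with three edges of length $\lambda$, the middle one reducible by $x_i\le1$. Each edge $ij$ gives a unit demand between $u_i$ and $v_j$, whose distance is $3\lambda-\max\{x_i,x_j\}$.

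In both cases, the value of a set of $B$ vertices is the optimum, which is $O(\lambda M)$, plus the number of uncovered edges. By Lemma 2.2, a $(1+\varepsilon)$-approximation yields a set that misses $O(\varepsilon\lambda B)$ edges. Adding one end of each missed edge gives a PTAS for vertex cover. □

## 3. The Problem on Networks of Bounded Treewidth

From now on, $1/\varepsilon$ is an integer and $\varepsilon\le1/2$. Both schemes end with the following discrete problem.

Let $Y$ be a connected graph with probability vectors $\alpha,\beta$ on its vertices. Each edge has a list of *options*, each consisting of a positive integer length and a nonnegative cost. A *design* $y$ chooses one option per edge. It has a cost $c(y)$, a distance $d_y$, and an average distance $\Phi(y)$.

We are also given a set $H$ of at most $k$ vertices, called *hubs*, a hub $m$, and positive integers $J,T$. A *labeling* $\pi$ gives each vertex $v$ a vector $(\pi_h(v))_{h\in H}$ with entries in $\{0,\dots,J\}$. The design $y$ *certifies* $\pi$ if, for all $h\in H$ and $v\ne h$, some edge $uv$ has length at most $\pi_h(v)-\pi_h(u)$. Labels strictly decrease along these edges, so following them leads to $h$. Thus $\pi_h(v)\ge d_y(v,h)$.

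Call $v$ *far* if $\pi_m(v)>T$, and define
$$\psi(u,v):=\begin{cases}\pi_m(u)+\pi_m(v)&\text{if $u$ or $v$ is far},\\ \min_{h\in H}\big(\pi_h(u)+\pi_h(v)\big)&\text{otherwise.}\end{cases}$$
Put $\Psi(\pi):=\sum_{u,v}\alpha(u)\beta(v)\psi(u,v)$. If $y$ certifies $\pi$, then $\Phi(y)\le\Psi(\pi)$.

Finally, we are given a tree decomposition of $Y$ with bags of size at most $b$, and an explicit list of labelings for each bag. A labeling of $Y$ is *admissible* if its restriction to every bag is on that bag's list.

**Lemma 3.1.** *Fix $k$ and $\varepsilon$. In time polynomial in the input size, $J$ and $2^b$, one can compute a set of designs with the following property. Whenever a design $y^*$ certifies an admissible labeling $\pi^*$, the set contains a design $y$ with*
$$c(y)\le c(y^*)\quad\text{and}\quad\Phi(y)\le\Psi(\pi^*)+15\varepsilon T .$$

*Proof.* A far vertex has *type* $\star$. The type of any other vertex $v$ is the vector of the numbers $\min\{\pi_h(v),2T\}$, rounded up to multiples of $\varepsilon T$. The number of types is constant. For types $\theta,\theta'\neq\star$, put
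$$\kappa(\theta,\theta'):=\min_h(\theta_h+\theta'_h),\qquad\kappa(\theta,\star)=\kappa(\star,\theta):=\theta_m,\qquad\kappa(\star,\star):=0 .$$
Let $g(v):=\pi_m(v)$ if $v$ is far, and $g(v):=0$ otherwise. If $u,v$ have types $\theta,\theta'$, possibly $\star$, then
$$\psi(u,v)\le\kappa(\theta,\theta')+g(u)+g(v)\le\psi(u,v)+2\varepsilon T .$$
The truncation at $2T$ is harmless because $\psi(u,v)\le2T$ when neither vertex is far.

Let $N:=|V(Y)|$. Let $A_\theta$ and $A'_\theta$ be the sums of $\alpha(v)$ and of $\beta(v)$ over the vertices of type $\theta$, with each term rounded up to a multiple of $\varepsilon/N$. Let $S$ be the sum of all $\gamma(v)g(v)$, with each term rounded up to a multiple of $\varepsilon T/N$. We call $(A,A',S)$ the *summary* of $\pi$. It is additive over the vertices and takes polynomially many values. Since $\kappa\le4T$,
$$\Psi(\pi)\le\sum_{\theta,\theta'}A_\theta A'_{\theta'}\kappa(\theta,\theta')+S\le\Psi(\pi)+15\varepsilon T .$$
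It therefore suffices to find, for each summary, a cheapest design that certifies an admissible labeling with that summary.

By copying bags, make the decomposition binary and assign each edge to its own node, whose bag contains both ends. Add an empty root bag. A state at a node consists of:

- a labeling from the list of its bag;
- the set of pairs $(v,h)$, with $v$ in the bag, that are already certified by edges assigned to its subtree;
- the summary of the vertices that occur only below the node.

We compute the least cost of each state from the leaves upward. Neighboring labelings must agree on common vertices. At the node of an edge we try all its options. At a branching node we unite the certified pairs and add the summaries and costs. A vertex $v$ may leave the bag only if all pairs $(v,h)$ with $h\ne v$ are certified, and its term is then added to the summary. The numbers of states and transitions obey the stated bound. □

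We also need a standard separator property.

**Lemma 3.2.** *Given a tree decomposition and nonnegative vertex masses of total $\mu$, one can find at most $\mu/\varepsilon$ bags whose removal leaves components of mass at most $\varepsilon$.*

*Proof.* Root the tree. Repeatedly take a lowest node whose subtree contains undiscarded vertices of mass more than $\varepsilon$, select its bag, and discard those vertices. □

**Theorem 3.3.** *On networks of bounded treewidth, (RTWD) has a deterministic PTAS, with no restriction on the speed-up.*

*Proof.* Let $x^*$ be optimal and write $d^*:=d_{x^*}$. Since $\beta\equiv1/n$, the triangle inequality shows that all distances $d^*$ are at most $n\Phi(x^*)$. In particular, the optimum is zero exactly when a spanning tree can be reduced to length zero within the budget. A minimum spanning tree computation decides this.

Suppose that the optimum is positive. As $\Phi$ is concave, the optimum is attained at a vertex of the feasible polytope and has polynomial bit length. By trying all candidates, we may assume that we know a power of two $D$ with $\Phi(x^*)\le D\le2\Phi(x^*)$, and a vertex $m$ satisfying (1) for $x^*$.

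Take $Y:=G$ and compute a tree decomposition of bounded width [5]. Let $H$ consist of $m$ and the bags given by Lemma 3.2 for the masses $\gamma$. Put
$$\eta:=\varepsilon D/n,\qquad J:=n^2/\varepsilon+n,\qquad T:=n/\varepsilon^2 .$$
The list of a bag contains all its labelings, of which there are polynomially many. The option lengths of $e$ are the integers $j\in[1,J]$ with $j\eta\ge\underline\ell(e)$, together with $j=\lceil\ell(e)/\eta\rceil$. Option $j$ stands for $x(e)=\max\{0,\ell(e)-j\eta\}$ and has the corresponding cost. A design $y$ thus yields a reduction $x$ of the same cost with $\Phi(x)\le\eta\Phi(y)$.

Let $y^*$ choose $j=\lfloor(\ell(e)-x^*(e))/\eta\rfloor+1$ if this is at most $J$, and $j=\lceil\ell(e)/\eta\rceil$ otherwise. Then $c(y^*)\le B$. Edges on shortest paths under $x^*$ fall under the first case, so $\eta d_{y^*}\le d^*+\varepsilon D$. Hence $\pi^*_h(v):=d_{y^*}(v,h)$ is a labeling certified by $y^*$, and
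$$\eta\sum_v\gamma(v)\pi^*_m(v)\le4D .$$

We compare $\psi$ with $d_{y^*}$. The far vertices have $\gamma$-mass at most $4\varepsilon$. If $u$ is far, then $\psi(u,v)\le d_{y^*}(u,v)+2\pi^*_m(v)$, and symmetrically if $v$ is far. So these pairs add $O(\varepsilon D)$ to $\eta\Psi(\pi^*)$. The pairs inside a common component of $G-H$ contribute at most $4\varepsilon D$, because $\psi(u,v)\le\pi^*_m(u)+\pi^*_m(v)$. For every other pair, a shortest path meets $H$, and $\psi(u,v)=d_{y^*}(u,v)$.

Therefore $\eta\Psi(\pi^*)\le\Phi(x^*)+O(\varepsilon D)$. We apply Lemma 3.1 with accuracy $\varepsilon^2$, which adds $15\varepsilon^2\eta T=15\varepsilon D$. The best resulting reduction of cost at most $B$ is a $(1+O(\varepsilon))$-approximation. □

## 4. A Decomposition of Minor-Free Graphs

Fix $t\ge4$. In this section and the next, $O(\cdot)$ hides constants depending only on $t$ and $\rho$, while $O_\varepsilon(\cdot)$ may also depend on $\varepsilon$. A random object is *listable* if all its outcomes can be listed in polynomial time. We use four known results.

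**(T1)** [17, 12] Given a $K_t$-minor-free graph with nonnegative lengths $\ell$ and a number $\Delta>0$, there is a random partition into connected *clusters* with two properties. Any two vertices of a cluster are at distance at most $\Delta$ in the graph, and an edge $e$ joins different clusters with probability $O(\ell(e)/\Delta)$. The construction cuts distance layers in $O(1)$ rounds, and one random shift per round suffices. Hence the partition is listable.

**(T2)** [22, 8] There is a constant $a$ such that every $K_t$-minor-free graph has a tree decomposition of the following kind, computable with its embeddings in polynomial time. Adjacent bags share at most $a$ vertices. The *torso* of a bag is the graph induced on it, with each intersection with an adjacent bag made a clique. After deleting at most $a$ *apices*, each torso is the union of a graph $\Gamma_0$, embedded in a surface of Euler genus at most $a$, and at most $a$ disjoint *vortices*. A vortex meets $\Gamma_0$ in vertices $u_1,\dots,u_s$, lying in this order on the boundary of its own empty disc. It has a path decomposition $X_1,\dots,X_s$ with $u_j\in X_j$ and $|X_j|\le a$.

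**(T3)** [11, 10] A connected graph embedded in a surface of Euler genus $g$, with a rooted spanning tree, has a tree decomposition in which every bag is a union of at most $2g+3$ root paths. It is computable in polynomial time. This is the construction behind the layered treewidth bound in [10], where the breadth-first property of the tree is used only to count vertices in layers.

**(T4)** [15] Given a vertex order and an integer $r$, let $W(v)$ be the set of vertices $z$ joined to $v$ by a path with at most $r$ edges on which $z$ is the earliest vertex. In particular $v\in W(v)$. Every $K_t$-minor-free graph has an order, computable in polynomial time, with $|W(v)|=O(r^{t-1})$ for all $v$.

For an unweighted graph $Q$, let $d_Q$ denote its distance.

**Definition 4.1.** *Let $p$ be a positive integer. The gaps of a sequence $v_1,\dots,v_s$ of distinct vertices of $Q$ are $g_i:=\min\{p,\,d_Q(v_i,\{v_1,\dots,v_{i-1}\})\}$, with $g_1=p$. Its spread is $\sum_i\ln(1+g_i)$.*

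A sequence of spread $O(p)$ has $O(p)$ terms. Moreover, an integer function on $Q$ with values in $[0,p]$ and bounded differences along edges has only $2^{O(p)}$ possible restrictions to it. The deletion theorem of [9, 8] gives bags with the first property. We need both.

**Theorem 4.2.** *Let $Q$ be $K_t$-minor-free and let $p$ be a positive integer. There is a listable random spanning subgraph $Q'$ that misses each edge with probability $O(1/p)$. For every outcome, one can compute in polynomial time a tree decomposition of $Q'$ and, for each bag, a sequence containing it whose spread in $Q$ is $O(p)$.*

*Proof.* Root the decomposition $(V_\tau)$ from (T2). Let $A_\tau$ consist of the apices of $\tau$ and the vertices shared with its parent, so that $|A_\tau|\le2a$. Put $I_\tau:=V_\tau\setminus A_\tau$. Let $U_\tau$ be the union of the bags in the subtree of $\tau$, minus $A_\tau$.

*Step 1: edge weights.* For an edge $e$ of $Q[U_\tau]$, let $a_\tau(e)$ and $b_\tau(e)$ be the distances in $Q$ from the set of its two ends to $A_\tau$ and to $I_\tau$, respectively. The distance to the empty set is infinite. Define
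$$\omega_\tau(e):=\begin{cases}1/(1+b_\tau(e))&\text{if }a_\tau(e)>2b_\tau(e),\\0&\text{otherwise.}\end{cases}$$
The nodes $\tau$ for which $e$ lies in $Q[U_\tau]$ are on one root path. Let $\tau,\tau'$ be two of them, with $\tau'$ a proper ancestor of $\tau$. Every path from $e$ to $I_{\tau'}$ meets $A_\tau$, so $b_{\tau'}(e)\ge a_\tau(e)$. If $\omega_\tau(e)>0$, it follows that $1+b_{\tau'}(e)\ge2(1+b_\tau(e))$. Therefore
$$\sum_\tau\omega_\tau(e)\le2.\tag{2}$$

Let $\delta_\tau$ be the distance in $Q[U_\tau]$ under $\omega_\tau$. We claim that distinct $u,v\in I_\tau$ satisfy
$$\ln(1+g)\le3\,\delta_\tau(u,v),\qquad\text{where }g:=d_Q(v,A_\tau\cup\{u\}).\tag{3}$$
Indeed, a path from $v$ to $u$ in $Q[U_\tau]$ has at least $g$ edges. Its first edge has weight 1. Its $i$-th edge has $b_\tau\le i-1$ and $a_\tau\ge g-i$, and thus has weight at least $1/i$ when $i\le(g+1)/3$. The weight of the path is therefore at least $\max\{1,\ln((g+1)/3)\}$, which gives (3).

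Apply (T1) with diameter $p$ to the disjoint union of all weighted graphs $(Q[U_\tau],\omega_\tau)$. This gives a partition $\mathcal P_\tau$ of each $U_\tau$. Obtain $Q'$ by deleting every edge that joins two clusters of some $\mathcal P_\tau$. By (2), each edge is deleted with probability $O(1/p)$.

*Step 2: one cluster in one torso.* Fix $\tau$ and $K\in\mathcal P_\tau$ with $K':=K\cap I_\tau\ne\emptyset$, and choose $v_0\in K'$. Let $\Gamma$ be the torso without its apices. Give an edge $uv$ of $\Gamma$ the weight $\min\{p+1,\delta_\tau(u,v)\}$ if $u,v\in I_\tau$, and the weight $p+1$ otherwise. These weights are positive. Consecutive visits to $I_\tau$ by a path of $Q[U_\tau]$ are adjacent in $\Gamma$. So every vertex of $K'$ is joined to $v_0$ by a path of weight at most $p$ in $\Gamma$.

Add to $\Gamma_0$ the path $u_1\dots u_s$ of each vortex, with edge weights $p+1$. Add a root $o$, joined by edges of weight zero to all the vertices $u_j$, and also to $v_0$ if $v_0\in\Gamma_0$. The resulting graph has Euler genus $O(1)$, since we may draw one copy of $o$ in each disc and one next to $v_0$, and then identify the copies. Every vertex of $K'$ in $\Gamma_0$ is within distance $p$ of $o$: follow its path towards $v_0$ until it reaches $v_0$ or a vortex.

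Apply (T3) to a shortest path tree of the component of $o$. Add $X_j$ to each bag containing $u_j$, and intersect all bags with $K'$. This is a tree decomposition of $\Gamma[K']$, because the sets $X_j$ containing a given vertex correspond to a subpath of $u_1\dots u_s$. A root path contains at most one $u_j$. Hence each bag is covered by $O(1)$ vortex vertices and $O(1)$ paths of $\Gamma$ of weight at most $p$.

Now add $A_\tau$ to all bags, and call the result $\mathcal T_K$. For a bag of $\mathcal T_K$, list first $A_\tau$, then the vortex vertices, and then the paths, omitting repetitions. By (3), all but $O(1)$ terms contribute to the spread at most three times the weight of the preceding path edge. The other terms contribute at most $\ln(1+p)$ each. So the spread is $O(p)$. If $K'=\emptyset$, let $\mathcal T_K$ be the single bag $A_\tau$.

*Step 3: assembly.* From the leaves upward, we construct a tree decomposition of $Q'[U_\tau\cup A_\tau]$ with root bag $A_\tau$. Attach all $\mathcal T_K$, $K\in\mathcal P_\tau$, to this root. For a child $\tau'$ and a cluster $K$, the set $V_\tau\cap V_{\tau'}\cap K$ is a clique of $\Gamma[K']$, and so lies in a bag of $\mathcal T_K$. Attach to that bag a copy of the decomposition for $\tau'$, with all bags intersected with $K\cup A_\tau$.

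No edge of $Q'$ joins two clusters of $\mathcal P_\tau$, so all edges are covered. A vertex shared by a copy and the rest of the construction lies in $V_\tau\cap V_{\tau'}\subseteq A_{\tau'}$. It is therefore in the root of the copy and in the bag to which the copy is attached. Thus we have a tree decomposition.

Every bag is a subset of a bag from Step 2 or of a set $A_\tau$. After each node, we merge every bag that is contained in its parent into that parent. This leaves at most $|V(Q)|+1$ bags, so the construction takes polynomial time. □

## 5. The Problem on Minor-Free Networks

Let $G$ be $K_t$-minor-free with speed-up at most $\rho$, and let $\alpha,\beta$ be arbitrary probability vectors. We first assume that $G$ has diameter at most $R$ and aim for additive error $O(\varepsilon R)$.

An edge longer than $\rho R$ is never on a shortest path, so we delete all such edges. We scale lengths so that $(1+\rho)R=1$. With the integer $k=O(\varepsilon^{-3})$ of Lemma 5.1 below, put
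$$L:=\lceil\log_2n\rceil,\quad\sigma:=\frac{\varepsilon}{L},\quad\Delta:=\frac{\varepsilon\sigma}{k},\quad J:=\frac1\Delta+1,\quad r:=\frac1\varepsilon,\quad p:=\frac{J}{\varepsilon^2}.$$
Note that $p=O_\varepsilon(\log n)$.

Subdivide each edge into equal parts of length at most $\Delta$, dividing its lower bound equally and keeping its unit cost. The new vertices have mass zero. The resulting network is $K_t$-minor-free, has polynomial size, and has diameter at most 1. Reductions pass between the two networks with the same cost and value. We keep the name $G$, while $n$ still counts the *original* vertices.

For the analysis, fix any reduction $x^*$ and write $d^*:=d_{x^*}$.

**Lemma 5.1.** *There is a nonempty set $H$ of at most $k=O(\varepsilon^{-3})$ vertices such that*
$$\sum_{u,v}\alpha(u)\beta(v)\min_{h\in H}\big(d^*(u,h)+d^*(h,v)\big)\le\Phi(x^*)+O(\varepsilon).$$

*Proof.* Apply (T1) to $(G,\ell)$ with diameter $\varepsilon$, contract the clusters, and apply Theorem 4.2 with parameter $\varepsilon^{-2}$. For each pair fix a shortest path under $x^*$. Its $\ell$-length is at most $\rho$, so it changes cluster $O(1/\varepsilon)$ times in expectation. It therefore uses a deleted edge with probability $O(\varepsilon)$. Choose an outcome in which the pairs whose paths do so have mass $O(\varepsilon)$.

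Apply Lemma 3.2 with the masses $\alpha$. Let $H$ contain an arbitrary vertex and one vertex from each cluster in the selected bags. The pairs lying in a common remaining component have mass at most $\varepsilon$. For both kinds of exceptional pairs, the minimum is at most 2. Every other path passes within distance $\varepsilon$ of $H$. □

Routes to different hubs may share improved edges in many short stretches. The next lemma removes this difficulty. It does not use the excluded minor.

**Lemma 5.2.** *There is a family of pairwise edge-disjoint paths, called segments, with the following property. For every original vertex $v$ and every $h\in H$, there is a walk from $v$ to $h$ consisting of $O(k/\sigma)$ legs. Each leg is either a whole segment, measured with $\ell-x^*$, or a free path, measured with $\ell$. The total measured length is at most $d^*(v,h)+O(\varepsilon)$.*

*Proof.* Break ties among shortest paths under $x^*$ by a small perturbation. Then any two chosen paths intersect in a subpath, if at all.

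Fix $h$, and call $\lceil d^*(z,h)/\sigma\rceil$ the *level* of a vertex $z$. We move groups of original vertices towards $h$ in phases $i=1/\sigma,\dots,1$. At the start of phase $i$, all existing groups stand at level $i$, and every original vertex of level $i$ forms a new group.

Scan the groups in nonincreasing order of their sizes at the start of the phase. If an earlier *leader* of this phase stands within $d^*$-distance $6\sigma$, the group moves there along a free path of $\ell$-length at most $6\rho\sigma$ and joins it. Otherwise the group becomes a leader. After the scan, each leader follows its chosen path towards $h$ until it reaches level $i-1$. Call this subpath a *run*. Since edges have length at most $\sigma$, a run has length less than $2\sigma$ under $x^*$.

Whenever the group of $v$ takes a free path, its size at least doubles. This happens at most $L$ times. Each free path ends at the level where it starts, so it raises $d^*(\cdot,h)$ by less than $\sigma$. The walk of $v$ thus has at most $1/\sigma$ runs and measured length at most
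$$d^*(v,h)+L(1+6\rho)\sigma=d^*(v,h)+O(\varepsilon).$$

Do this for all hubs. Two runs of the same hub and phase start more than $6\sigma$ apart, so they stay more than $2\sigma$ apart. Hence any run meets at most one of them. With respect to any hub, a run visits at most three consecutive levels, and so it meets runs of at most four phases. Every run therefore meets at most $4k$ runs, each in a subpath.

Cut each run into maximal subpaths along which the set of runs containing an edge is constant. There are at most $8k+1$ of them per run. Two such subpaths that share an edge lie in the same runs, and by maximality they coincide. These subpaths are the segments. Each walk has at most $(8k+1)/\sigma+L=O(k/\sigma)$ legs. □

We now construct an instance of the discrete problem of Sect. 3. Apply (T1) to $(G,\ell)$ with diameter $\Delta$, and let $Q$ be the simple graph obtained by contracting the clusters. Write $C_v$ for the cluster of $v$, choose a center $z_C$ in each cluster $C$, and put $\hat H:=\{C_h:h\in H\}$. Order the vertices of $Q$ by (T4).

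The graph $Y$ has the clusters as vertices, with masses inherited from $\alpha$ and $\beta$. Distinct clusters $C,Z$ are adjacent in $Y$ if $Z\in W(C)$ or $Z\in\hat H$. In particular, $Y$ contains $Q$.

An edge $CZ$ has an option of length $j\in\{1,\dots,J\}$ whenever some reduction puts $z_C$ and $z_Z$ at distance at most $(j-1)\Delta$. We attach to this option a reduction that achieves distance at most $j\Delta$ and costs no more than any reduction achieving $(j-1)\Delta$. The option has the cost of the attached reduction. To find it, restrict target edge lengths to multiples of $\Delta/|V(G)|$ and compute a cheapest path of target length at most $j\Delta$ by dynamic programming. This works because rounding up adds at most $\Delta$ to a path.

For a design $y$ of $Y$, or of a connected spanning subgraph of $Y$, let $x_y$ be the coordinatewise maximum of the attached reductions. Then
$$c(x_y)\le c(y),\qquad\Phi(x_y)\le\Delta\,\Phi(y)+2\Delta.\tag{4}$$

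**Lemma 5.3.** *For each partition there is a design $y^*$ of $Y$ with $c(y^*)\le c(x^*)$, in which all edges have length at most $J$ and the edges of $Q$ have length at most 4. These designs can be chosen so that, for every original vertex $v$ and every $h\in H$,*
$$\mathbb E\big[\Delta\,d_{y^*}(C_v,C_h)\big]\le d^*(v,h)+O(\varepsilon).$$

*Proof.* A leg from Lemma 5.2 that changes cluster $s$ times can be cut into at most $1+s/r$ *chunks*, each changing cluster at most $r$ times. Let a chunk have its ends in $C$ and $C'$, and let $Z$ be the earliest cluster it visits. Then $Z\in W(C)\cap W(C')$. Split the chunk into two *halves* at a vertex of $Z$. The end clusters of each half are equal or adjacent in $Y$. Each segment is cut once, in the same way for all walks that use it.

A half of measured length $\mu$ with distinct end clusters proposes the option of length $\lceil\mu/\Delta\rceil+3$ for the corresponding edge of $Y$, provided that this is at most $J$. This option exists. It costs nothing if the half is free, and otherwise at most the cost of $x^*$ on that half. In addition, every edge $CZ$ proposes the option of length $\lceil d(z_C,z_Z)/\Delta\rceil+1$, which costs nothing. This length is at most $J$, and at most 4 on edges of $Q$.

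Let $y^*$ take the shortest proposal on every edge. Halves of segments are edge-disjoint and make at most one proposal each, so $c(y^*)\le c(x^*)$.

The end clusters of a half of measured length $\mu$ are now at distance at most $\mu/\Delta+4$. If the walk from $v$ to $h$ changes cluster $s$ times, we obtain
$$\Delta\,d_{y^*}(C_v,C_h)\le d^*(v,h)+O(\varepsilon)+8\Delta\big(O(k/\sigma)+s/r\big).$$
The walk has $\ell$-length $O(1)$, so $\mathbb E[s]=O(1/\Delta)$. The claim follows from $\Delta k/\sigma=1/r=\varepsilon$. □

Next, apply Theorem 4.2 to $Q$ and $p$. Let $W'(C)\subseteq W(C)$ be defined in $Q'$ with the same vertex order. Let $Y'$ be the spanning subgraph of $Y$ with the edges $CZ$ for which $Z\in W'(C)$ or $Z\in\hat H$. Replace each bag $X$ of the decomposition of $Q'$ by
$$X^+:=\hat H\cup\bigcup_{C\in X}W'(C).$$
For fixed $Z$, the set $\{C:Z\in W'(C)\}$ is connected in $Q'$, because it contains every vertex of a path witnessing $Z\in W'(C)$. Hence the sets $X^+$ form a tree decomposition of $Y'$. They have size $O_\varepsilon(p)$.

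For one hub, we generate the allowed labels on $X^+$ as follows, always with values in $\{0,\dots,J\}$.

1. Run through the sequence containing $X$. A term with gap $g_i<p$ receives a value within $4g_i$ of that of a nearest earlier term. A term with gap $p$ receives any value.
2. For $C\in X$, each unlabeled member of $W'(C)$ receives a value within $4r$ of that of $C$. Unlabeled members of $\hat H$ receive any value.
3. Restrict to $X^+$, and overwrite an arbitrary subset of the values by $J$.

In the first step there are at most $8g_i+1\le(1+g_i)^4$ choices per term, hence $2^{O(p)}$ choices in total. The other steps have $2^{O_\varepsilon(p)}$ choices. The list of $X^+$ consists of all combinations of such labels for the hubs in $\hat H$. Its size is $2^{O_\varepsilon(p)}=n^{O_\varepsilon(1)}$.

**Algorithm 1** Lists reductions for a network of bounded diameter.

```
Input: The scaled and subdivided network G.
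for each nonempty set H of at most k vertices do
  for each partition from (T1) with diameter Δ do
    for each subgraph Q' from Theorem 4.2 do
      Build Y', its options, its tree decomposition and the lists.
      Apply Lemma 3.1 with hubs Ĥ, any m in Ĥ, and T := J.
      Record x_y for every design y obtained.
Output: All recorded reductions.
```

**Proposition 5.4.** *Fix $t,\rho,\varepsilon$. On a $K_t$-minor-free network with speed-up at most $\rho$ and diameter at most $R$, Algorithm 1 runs in polynomial time. For every reduction $x^*$, it records a reduction $x$ with $c(x)\le c(x^*)$ and $\Phi(x)\le\Phi(x^*)+O(\varepsilon R)$.*

*Proof.* The loops and lists have polynomial size, and the bags have size $O_\varepsilon(\log n)$. This gives the running time.

Take $H$ from Lemma 5.1 and $y^*$ from Lemma 5.3. For each $Z\in\hat H$, fix a shortest path tree towards $Z$ in $(Y,y^*)$ before $Q'$ is drawn. Put $\pi_Z(C):=d_{y^*}(C,Z)$ if the tree path from $C$ to $Z$ lies in $Y'$, and $\pi_Z(C):=J$ otherwise.

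The restriction of $y^*$ to $Y'$ certifies $\pi$. In the first case we use the edge to the parent of $C$, and in the second the edge $CZ$. The function $d_{y^*}(\cdot,Z)$ is at most $J$ and changes by at most 4 along each edge of $Q$. So $\pi$ is admissible. No vertex is far.

A tree path has at most $J$ edges. Each of them either meets $\hat H$ or is witnessed by a fixed path with at most $r$ edges of $Q$. The tree path therefore leaves $Y'$ with probability $O(rJ/p)=O(\varepsilon)$. Since $\Delta J\le2$, Lemma 5.3 gives
$$\mathbb E\big[\Delta\,\pi_{C_h}(C_v)\big]\le d^*(v,h)+O(\varepsilon)$$
for all original vertices $v$ and all $h\in H$.

Route each pair through its best hub in Lemma 5.1. This yields $\mathbb E[\Delta\Psi(\pi)]\le\Phi(x^*)+O(\varepsilon)$. Some outcome attains this bound, and the algorithm tries all outcomes. Lemma 3.1 and (4) finish the proof, after undoing the scaling. □

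It remains to turn the additive error into a relative one. The diameter may be much larger than the average distance, so we separate the distance scales.

**Theorem 5.5.** *Fix $t$ and $\rho$. On $K_t$-minor-free networks with speed-up at most $\rho$, there is a deterministic PTAS for minimizing $\Phi(x)$ subject to $c(x)\le B$, for arbitrary $\alpha$ and $\beta$. In particular, (RTWD) has a PTAS on these networks.*

*Proof.* Let $G$ again be the input network and put $D:=\Phi(0)$. We may assume $D>0$. The optimum is at least $D/\rho$, so additive error $O(\varepsilon D)$ suffices. Choose $m$ satisfying (1) for $x=0$, and write $|v|:=d(m,v)$.

Let $\Lambda:=\lceil3\rho/\varepsilon\rceil$. For $s\in\{0,\dots,1/\varepsilon-1\}$, define
$$R_j:=\Lambda^{2(j-1)/\varepsilon+2s+1}\,D/\varepsilon\qquad(j\ge1).$$
Call $v$ *bad* if $R_j/\Lambda<|v|\le\Lambda R_j$ for some $j$. Different values of $s$ give disjoint sets of bad vertices. By (1), we can choose $s$ so that $\sum_{v\text{ bad}}\gamma(v)|v|\le3\varepsilon D$. The other vertices lie in the *core* $\{|v|\le R_1/\Lambda\}$ or in one of the *rings* $V_j:=\{\Lambda R_j<|v|\le R_{j+1}/\Lambda\}$. The vertices outside the core have $\gamma$-mass at most $3\varepsilon$.

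Let $G_0$ be the network induced on $\{|v|\le R_1\}$. Let $\Theta_0(x)$ be its average distance after all $\alpha$-mass and $\beta$-mass outside the core has been moved to $m$. For a ring with $\gamma(V_j)>0$, obtain $G_j$ from the network induced on $\{|v|\le R_{j+1}\}$ by contracting the connected set $\{|v|\le R_j\}$ to a vertex $m_j$. Put
$$\Theta_j(x):=\sum_{v\in V_j}\gamma(v)\,d^{G_j}_x(m_j,v).$$
These are at most $n$ networks. They are minors of $G$ with pairwise disjoint edge sets, and $G_j$ has diameter at most $2R_{j+1}$. We claim that every reduction satisfies
$$\Big|\Phi(x)-\sum_{j\ge0}\Theta_j(x)\Big|=O(\varepsilon D).\tag{5}$$

A shortest path from $u$ to $v$ under $x$ has $\ell$-length at most $\rho\,d(u,v)$. Hence shortest paths between core vertices stay in $G_0$, and shortest paths from $m$ to $V_j$ stay in $\{|v|\le R_{j+1}\}$.

Route through $m$ every pair with an end outside the core. If $u$ is such an end and $v$ is the other, this adds at most $2|v|$. The total increase is $O(\varepsilon D)$, and the resulting value is
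$$\Theta_0(x)+\sum_{v\notin\text{core}}\gamma(v)d_x(m,v).$$
Bad vertices contribute at most $3\varepsilon D$ to this sum. For $v\in V_j$ of positive mass, we have $0\le d_x(m,v)-d_x^{G_j}(m_j,v)\le R_j\le\varepsilon|v|$. Together with (1), this proves (5).

For $j\ge1$, the function $\Theta_j/\gamma(V_j)$ is an average distance whose first probability vector is concentrated on $m_j$. So we may apply Proposition 5.4 to every $G_j$, with accuracy $\varepsilon':=\varepsilon^2\Lambda^{-2/\varepsilon}$. The error in $\Theta_0$ is $O(\varepsilon'R_1)=O(\varepsilon D)$. For $j\ge1$, the error in $\Theta_j$ is
$$O\big(\gamma(V_j)\varepsilon'R_{j+1}\big)=O\big(\gamma(V_j)\varepsilon^2R_j\big),$$
and these errors sum to $O(\varepsilon D)$ by (1).

Let $x^*$ be optimal. It follows that we can pick one recorded reduction per network, with total cost at most $B$ and total value at most $\sum_j\Theta_j(x^*)+O(\varepsilon D)$. To find such a choice, round the values up to multiples of $\varepsilon D/n$. By (5), there are $O(n/\varepsilon)$ possible totals. A knapsack recursion finds the least cost for each total, and we take the smallest total whose cost is at most $B$. Rounding loses at most $\varepsilon D$. By (5), the combined reduction has value at most $\Phi(x^*)+O(\varepsilon D)$. □

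We can now state the classification.

**Theorem 5.6.** *Assume $P\neq NP$, and let $\mathcal C$ be a minor-closed class of graphs.*

*(a) With arbitrary speed-up, (RTWD) has a PTAS on $\mathcal C$ if and only if $\mathcal C$ has bounded treewidth. Otherwise it has no polynomial-time $n^{1-\delta}$-approximation for any $\delta>0$.*

*(b) For each fixed $\rho>1$, (RTWD) with speed-up at most $\rho$ has a PTAS on $\mathcal C$ if and only if $\mathcal C$ is not the class of all graphs.*

*Proof.* A minor-closed class of unbounded treewidth contains all planar graphs [21]. So (a) follows from Theorems 2.4 and 3.3. A minor-closed class that misses some graph excludes some $K_t$ as a minor. So (b) follows from Theorems 2.5 and 5.5. □

## 6. Conclusion

Assuming $P\ne NP$, we have determined the minor-closed classes on which the reverse total weighted distance problem has a PTAS. The boundary is bounded treewidth when the speed-up is arbitrary, and an excluded minor when it is bounded. Already on series-parallel networks, there is neither a fully polynomial scheme nor a scheme for arbitrary demand matrices.

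The exponents of our running times grow rapidly with $1/\varepsilon$, so the schemes are not practical as they stand. It would be interesting to know whether the exponent can be made independent of $\varepsilon$. Our guarantees concern the total distance after the modification. Approximating its decrease is a different question, which we leave open.
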